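# A Short Proof of Obuchowska's Theorem on Killing Constraints

Claude

*Autonomous unpublished manuscript*

A constraint of a convex inequality system is called killing if, for some choice of right-hand sides, changing its right-hand side alone changes whether the system is feasible. Obuchowska proved that repeated detection of implicit equalities in a homogeneous linear system finds exactly these constraints, provided that the functions are analytic and satisfy a curvature condition along directions of recession. We give a short, self-contained proof under a weaker form of these hypotheses. The gradients of the constraints retained by the algorithm generate a cone that is a linear subspace, so their tangent inequalities can be added in such a way that the variables cancel. No attainment theorem for convex programs is needed.

## 1. INTRODUCTION

Let $f_i:\mathbb R^n\to\mathbb R$, $i\in I=\{1,\dots,m\}$, be convex functions. For $b\in\mathbb R^m$ we study the system

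$$
f_i(x)\le b_i,\qquad i\in I. \tag{1.1}
$$

Infeasibility of such a system is commonly explained by exhibiting a minimal infeasible subsystem [2]. Obuchowska asked which constraints can matter at all as $b$ varies. She gave an algorithm that finds them, first for quadratic functions [6] and then for a class of convex analytic functions [7]. Its correctness, Theorem 2.2 of [7], is the main theorem of that paper and the subject of this one. A similar algorithm was later used to study boundedness and attainment [8]. A related unboundedness test for a convex polynomial on a polyhedron appears in [12].

The proof in [7], which is the only one we know, has three ingredients:

- a description of the recession cone, obtained from a Taylor expansion and the theory of unbounded convex sets;
- a backward pass through the iterations, which constructs a feasible point;
- Rockafellar's attainment theorem for convex programs [10, Corollary 27.3.3], which carries the harder inclusion.

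In Section 2 we prove the theorem without these ingredients. The harder inclusion follows by adding tangent inequalities. It needs one elementary fact about cones, which we also prove. For the easier inclusion, we observe that the argument of [7, Theorem 3.1(a), (b)], placed there after the main theorem, makes the backward pass unnecessary.

The tools are classical. Passing to tangent inequalities, and to the cone generated by their coefficient vectors, is standard in semi-infinite programming [1, 4]. The multipliers obtained in this way are closely related to the duality theorems of Rockafellar [11] and Duffin [3], neither of which is used here. Our contribution is the resulting direct proof of the theorem of [7].

In Section 3 we deduce two further results of [7]. We also treat its bound $n+1$ on the size of a smallest infeasible subsystem. That bound is a case of Helly's theorem [5], and we include Radon's proof [9] without claiming to improve it.

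## 2. THE KILLING CONSTRAINTS

A vector $s$ is a *direction of recession* of $f$ if $t\mapsto f(x+ts)$ is nonincreasing for every $x$. For differentiable $f$ this means that $\langle\nabla f(x),s\rangle\le0$ for all $x$. We assume that, for each $i\in I$,

$$
f_i(x)=F_i(B_ix+c_i)+\langle a_i,x\rangle-d_i,\qquad F_i\text{ convex and differentiable}, \tag{2.1}
$$

where $B_i$ is a matrix, and that

$$
B_is=0\quad\text{for every direction of recession } s \text{ of } f_i. \tag{2.2}
$$

These assumptions hold in the setting of [7]. There $F_i$ is strictly convex and analytic, and each nonlinear $f_i$ is subject to the following standing condition: for every $y$ and every direction of recession $s$ with $B_is\ne0$, the quantity $(B_is)^T\nabla^2F_i(y+tB_is)B_is$ stays above a positive constant for large $t$. Suppose that (2.2) failed for some $s$. Then $\varphi(t)=f_i(ts)$ would be strictly convex, so $f_i$ would be nonlinear. The condition with $y=c_i$ would give $\varphi'(t)\to+\infty$, although $\varphi$ is nonincreasing.

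By (2.1), if $B_is=0$, then for all $x$ and $t$

$$
f_i(x+ts)=f_i(x)+t\langle a_i,s\rangle,
\qquad
\langle\nabla f_i(x),s\rangle=\langle a_i,s\rangle. \tag{2.3}
$$

**Definition 2.1.** An index $j$ belongs to the set $K$ of *killing constraints* if there are two right-hand sides, differing only in the $j$th coordinate, such that (1.1) is feasible for one and infeasible for the other.

**Definition 2.2.** For a given $b$, a set $S\subseteq I$ is an *irreducible infeasible set* (IIS) if the subsystem of (1.1) indexed by $S$ is infeasible and all its proper subsystems are feasible.

Every infeasible system contains an IIS, and an IIS is nonempty.

**Definition 2.3.** For $S\subseteq I$, let $L(S)$ denote the linear system

$$
B_is=0,\qquad \langle a_i,s\rangle\le0,\qquad i\in S.
$$

An index $j\in S$ is an *implicit equality* of $L(S)$ if every solution has $\langle a_j,s\rangle=0$.

The following lemma is a standard form of separation (compare [10, Corollary 11.7.3]). For finitely generated cones it is Stiemke's theorem [13].

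**Lemma 2.1.** *Let $G\subseteq\mathbb R^n$ be a convex cone containing $0$. Suppose that every vector $s$ with $\langle g,s\rangle\le0$ for all $g\in G$ is orthogonal to $G$. Then $G$ is a linear subspace.*

**Proof.** Let $V$ be the span of $G$. Given $v\in V$, let $q$ be a point of the closure $\overline G$ nearest to $v$, and put $s=v-q\in V$. For $g\in G$ and $t>0$ we have $q+tg\in\overline G$, so $\|s-tg\|^2\ge\|s\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $\langle g,s\rangle\le0$. By hypothesis $s\perp V$, so $s=0$. Thus $G$ is dense in $V$.

Choose a basis of $V$ consisting of elements of $G$. Given $v\in V$, density provides $g\in G$ such that all coordinates of $v-g$ in this basis are positive. Then $v-g\in G$, and hence $v\in G$. ∎

We now recall the algorithm of [7].

**ALGORITHM A.**

*Step 1.* Put $I^0=I$ and $k=1$.

*Step 2.* Let $I^k$ be the set of implicit equalities of $L(I^{k-1})$. If $I^k=I^{k-1}$ or $I^k=\emptyset$, stop and return $J=I^k$.

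*Step 3.* Increase $k$ by one and repeat Step 2.

The sets $I^k$ decrease, so the algorithm stops. By the stopping rule, every index in $J$ is an implicit equality of $L(J)$. Part (c) below is Theorem 2.2 of [7].

**Theorem 2.1.** *Assume (2.1) and (2.2), and let $J$ be the output of Algorithm A.*

(a) *For every $b$, each IIS of (1.1) is contained in $J$.*

(b) *For each $j\in J$ there is $p\in\mathbb R^m_+$ with $p_j>0$ such that $\sum_i p_if_i$ is bounded below on $\mathbb R^n$.*

(c) *$K=J$. If $J=\emptyset$, then (1.1) is feasible for every $b$.*

**Proof.** (a) Suppose that an IIS $S$ is not contained in $J$, and let iteration $k$ be the first to delete an index $j\in S$. Then $S\subseteq I^{k-1}$, and $L(I^{k-1})$ has a solution $s$ with $\langle a_j,s\rangle<0$. Take $x$ satisfying the constraints in $S\setminus\{j\}$. By (2.3), the point $x+ts$ satisfies all the constraints in $S$ for large $t$, a contradiction.

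(b) Let $G$ be the cone of finite nonnegative combinations of the gradients $\nabla f_i(y)$, where $i\in J$ and $y\in\mathbb R^n$. Suppose that $\langle g,s\rangle\le0$ for all $g\in G$. By (2.2) and (2.3),

$$
B_is=0,\qquad \langle a_i,s\rangle=\langle\nabla f_i(y),s\rangle\le0\qquad(i\in J,\ y\in\mathbb R^n).
$$

Thus $s$ solves $L(J)$. All these inequalities are therefore equalities, that is, $s\perp G$. By Lemma 2.1, $G$ is a subspace. In particular $-\nabla f_j(0)\in G$, so there is a finite relation

$$
\nabla f_j(0)+\sum_r\lambda_r\nabla f_{i_r}(y_r)=0,\qquad \lambda_r\ge0. \tag{2.4}
$$

Add the corresponding tangent inequalities $f_i(x)\ge f_i(y)+\langle\nabla f_i(y),x-y\rangle$ with the weights in (2.4). On the right the terms in $x$ cancel, so $f_j+\sum_r\lambda_rf_{i_r}$ is bounded below.

(c) By (a), an infeasible system has an IIS inside $J$, and it remains infeasible when any $b_j$ with $j\notin J$ is changed. Hence $K\subseteq J$, and no system is infeasible if $J=\emptyset$.

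Conversely, let $j\in J$, and take $p$ as in (b), say with $\sum_i p_if_i\ge\gamma$. Every right-hand side for which (1.1) is feasible satisfies $\sum_i p_ib_i\ge\gamma$. The choice $b_i=f_i(0)$, $i\in I$, gives a feasible system. Since $p_j>0$, lowering $b_j$ far enough makes it infeasible. Hence $j\in K$. ∎

**Remark 2.1.** Assumption (2.2) cannot be omitted. For the single function $f_1(x)=e^x+x$, with $F_1=\exp$ and $B_1=a_1=1$, the algorithm returns $\{1\}$, whereas $K=\emptyset$.

**Remark 2.2.** Differentiability can be omitted, so nonsmooth faithfully convex functions satisfying (2.2) are covered too. A finite convex function on $\mathbb R^n$ has a subgradient at every point [10, Theorem 23.4]. Generate $G$ by all subgradients of the $f_i$, $i\in J$. Two steps in (b) then need checking.

First, suppose that $\langle g,s\rangle\le0$ for all subgradients $g$ of $f_i$. Taking $g$ at $x+ts$ gives $f_i(x+ts)\le f_i(x)+t\langle g,s\rangle\le f_i(x)$ for $t\ge0$, so $s$ is a direction of recession.

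Second, suppose that $B_is=0$ and that $g$ is a subgradient of $f_i$. The first identity in (2.3) gives $t\langle a_i,s\rangle\ge t\langle g,s\rangle$ for all real $t$, so $\langle g,s\rangle=\langle a_i,s\rangle$. The rest of the proof is unchanged.

## 3. IRREDUCIBLE INFEASIBLE SETS AND MULTIPLIERS

The next corollary contains Theorems 3.1(b) and 3.3(i) of [7]. The latter is proved there by a second backward pass through the algorithm.

**Corollary 3.1.** *Assume (2.1) and (2.2).*

(i) *For every $b$, each IIS lies in $K$. Hence (1.1) is feasible if and only if its subsystem indexed by $K$ is feasible.*

(ii) *If $p\in\mathbb R^m_+$ and $\sum_i p_if_i$ is bounded below, then $\{i:p_i>0\}\subseteq K$. Equality holds for some such $p$.*

**Proof.** Part (i) follows from Theorem 2.1(a) and (c). The last paragraph of the proof of Theorem 2.1 applies to any $p$ as in (ii) and any $j$ with $p_j>0$, which gives the inclusion. To obtain equality, add the vectors supplied by Theorem 2.1(b) over all $j\in K$. ∎

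The next statement implies Theorem 3.4 of [7] and needs only convexity.

**Theorem 3.1** (Helly [5], Radon [9]). *For arbitrary convex functions $f_i:\mathbb R^n\to\mathbb R$, every IIS of (1.1) has at most $n+1$ elements.*

**Proof** (Radon). Suppose that $S$ is an IIS with $|S|\ge n+2$. For each $j\in S$ choose $x_j$ satisfying the constraints in $S\setminus\{j\}$. The vectors $(x_j,1)\in\mathbb R^{n+1}$ satisfy a nontrivial relation $\sum_j\lambda_j(x_j,1)=0$. Scale it so that the positive coefficients sum to $1$. Then

$$
z=\sum_{\lambda_j>0}\lambda_jx_j=\sum_{\lambda_j<0}(-\lambda_j)x_j
$$

is written as a convex combination in two ways. Each $i\in S$ is absent from at least one of the two sums, so $f_i(z)\le b_i$ by convexity. This contradicts the infeasibility of $S$. ∎

**Example 3.1.** On $\mathbb R^4$ let

$$
f_1=\tfrac14x_1^4+x_2,\qquad f_2=x_1-x_2,\qquad f_3=x_2^2+x_3,\qquad f_4=x_3^2+x_4.
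$$

Take $B_1x=x_1$, $B_2=0$, $B_3x=x_2$ and $B_4x=x_3$, and let $\langle a_i,x\rangle$ be the displayed linear terms. Algorithm A deletes the index $4$, then the index $3$, and returns $\{1,2\}$. For $j=2$, relation (2.4) can be taken to be

$$
\nabla f_2(0)+\nabla f_1(-1,0,0,0)=0.
$$

Adding the two tangent inequalities gives $f_1+f_2\ge-\frac34$, so feasibility requires $b_1+b_2\ge-\frac34$. When this holds, $x_1=-1$ and $x_2=b_1-\frac14$ satisfy the first two constraints. By Corollary 3.1(i) the whole system is then feasible, whatever $b_3$ and $b_4$ are.

## 4. CONCLUSIONS

Under (2.1) and (2.2), the correctness of Algorithm A rests on two observations. No iteration can delete a member of an IIS. When the algorithm stops, the remaining gradients generate a cone that is a subspace, so each remaining constraint has positive weight in a nonnegative combination that is bounded below. This proves the main theorem of [7] at full strength from the tangent inequality and Lemma 2.1. It also identifies $K$ as the largest support of such a combination.
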